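# A Convex Upper Bound on the Log-Partition Function That Is Exact for Circuits of Unknown Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a class of binary models can be handled exactly by one tractable convex upper bound on the log-partition function. Given any $m$ subsets of $\{0,1\}^n$ whose pairwise intersections can be counted, we construct a convex bound, the *flow bound*, computable in time polynomial in $m$. It is exact for every deterministic probabilistic circuit whose contexts are among these sets, whatever the circuit's graph or weights. In particular, one bound, computable in time $n^{O(k)}$, is exact on all models of treewidth at most $k$ and all standard Ising models, and is at least as tight as every hypertree-reweighted bound of width $k$. Used for maximum likelihood, the bound gives a model that fits at least as well as the best circuit, without searching over structures. A sequential version predicts arbitrary data in polynomial time, and its regret against each circuit has the optimal leading term.

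## 1 Introduction

### 1.1 Problem statement

A function $\theta$ on $\Omega=\{0,1\}^n$ defines the distribution $p_\theta(x)=\exp(\theta(x)-Z(\theta))$, where

$$Z(\theta)=\log\sum_{x\in\Omega}e^{\theta(x)}.$$

Ising models have $\theta(x)=x^TQx$. Fitting data $x^1,\dots,x^N$ by maximum likelihood means solving

$$\min_{\theta\in\Theta}\ Z(\theta)-\frac1N\sum_t\theta(x^t). \tag{1}$$

Since $Z$ is hard to compute, El Ghaoui [1] replaced it by a convex upper bound, built by partitioning $\Omega$ according to cardinality. His bound is exact on the *standard* models $Q=aI+b\mathbf 1\mathbf 1^T$, and its error is controlled by the distance to them. He also proposed using other partitions.

The standard models form a plane. Most classes that one would like to fit are instead unions of exponentially many structures, such as all graphs of treewidth two. It is easy to evaluate $Z$ on any one member of such a class. The difficulty is to find a single convex bound that is exact on all members, since minimizing it must do at least as well as an exhaustive search over structures.

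### 1.2 Prior work

The log-determinant bound [2] is inexact even for independent variables. The optimized tree-reweighted bound [3] is exact on all trees. Its extension to width $k\ge2$ calls for maximum-weight hypertrees. These are NP-hard to find, as is the maximum-likelihood network of treewidth $k$ [4]. Conditional entropy decompositions [5] need variable orders to be supplied, and fractional covering bounds [6] are inexact on trees. To our knowledge, no tractable convex bound in the literature is exact on all models of treewidth two.

Deterministic circuits [7] describe exact inference by dynamic programming. They include junction trees, AND/OR graphs [8], cutset networks [9] and probabilistic sentential decision diagrams [10], and their treewidth can be linear in $n$. Their structure is usually learned greedily. Efficient averaging over structures is known in special cases: context trees [11], spanning trees [12], and orientations of a known chordal graph [13].

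The closest mathematical precursor comes from database theory. Im, Moseley, Ngo and Pruhs [14] certify entropy inequalities by routing one unit flow per variable under shared capacities, as in multicast network coding [15]. When the structure does not depend on the values of the variables, the entropy inequality underlying our bound is essentially theirs. We also borrow three other ideas: clamping a variable can only improve the tree-reweighted bound [16], nested upper bounds yield samplers [17], and relaxations can serve as potentials for online prediction [18].

### 1.3 Main results and outline

Section 2 defines the flow bound and proves that it is exact on all circuits over a given family of sets (Theorem 1). The main step, Lemma 2, is an entropy inequality for flows that may depend on the configuration and be correlated with it.

Section 3 treats maximum likelihood (Theorem 2) and sequential prediction (Theorem 3). Section 4 specializes to graphical and Ising models and compares the bound with earlier ones (Theorem 4). Section 5 discusses limits of the approach.

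**Notation.** A *dictionary* $\mathcal A$ is a family of $m$ nonempty subsets of $\Omega$, called *cells*, which includes $\Omega$ and the half-cubes $\{x_j=a\}$. We assume that membership in a cell can be tested efficiently and that the numbers $|A\cap B|$, for $A,B\in\mathcal A$, are given. A cell *fixes* $j$ if $x_j$ is constant on it.

Models $\theta$ lie in the span $V$ of the indicators $1_A$ and are given by their coefficients. We write $H$ for entropy, $D$ for relative entropy, and $|x|=\sum_ix_i$. "Polynomial time" means polynomial in $m$, the input length and $\log(1/\epsilon)$, where $\epsilon$ is the additive accuracy. A distribution is *tractable* if its conditionals $q(x_j\mid x_1,\dots,x_{j-1})$ are computable in polynomial time, so that it can be evaluated and sampled.

## 2 The Flow Bound

### 2.1 Circuits

Consider a rooted acyclic digraph whose leaves are literals "$x_j=a$" and whose other nodes are sums or products. The *scope* of a node is the set of variables that appear at or below it. The children of a product have disjoint scopes. A sum has two children with equal scopes, and its two edges carry nonnegative weights $\nu_e$ that add to one. The root has scope $\{1,\dots,n\}$.

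A *trace* starts at the root and follows all edges out of each product and one edge out of each sum. For each $j$, the nodes of a trace whose scope contains $j$ form a path from the root to a leaf. A trace is therefore a tree with one leaf per variable, and it spells a point of $\Omega$.

We call the digraph a (deterministic) *circuit* if each $x\in\Omega$ is spelled by exactly one trace. The *context* $\gamma(\cdot)$ of a node or edge is the set of points whose trace contains it. An *$\mathcal A$-circuit* is a circuit all of whose contexts are cells.

Choosing edges at random according to their weights gives the distribution

$$p(x)=\prod_{\text{sum edges }e\,:\ x\in\gamma(e)}\nu_e. \tag{2}$$

We call $\theta$ a *circuit model* if $p_\theta$ has the form (2) for some $\mathcal A$-circuit.

We use two measures of size. The first is the number $d$ of sum nodes, which is the number of free parameters. The second, $W$, is the sum over all edges of the scope size of the edge's lower endpoint. Thus $W$ is at most $n$ times the number of edges, and $2d\le W$.

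### 2.2 The flow bound

Form a multigraph on the cells, whose arcs are owned by *labels* $f$ of two kinds.

- A *split* is a partition of a cell $A$ into two cells $C_0,C_1$. It owns the arcs $A\to C_0$ and $A\to C_1$, which are available to every variable $j$.
- A *merge* is a triple $(C,A,I)$, where $C\subsetneq A$ are cells and $I\subseteq\{1,\dots,n\}$ is a nonempty interval. It owns the arc $C\to A$, which is available to the variables $j\in I$.

There are $M\le m^2n^2$ labels. Write $f(e)$ for the owner of an arc $e$, and $\Gamma_e$ for the smaller of its two endpoints. The arcs of a label $f$ have a common tail $T_f$, and their sets $\Gamma_e$ partition $T_f$.

Nonnegative arc weights form a *unit flow* if the following holds for every $j$ and every cell $B$ that does not fix $j$: the net outflow from $B$, along arcs available to $j$, is $1$ if $B=\Omega$ and $0$ otherwise.

A *plan* is a vector $z\in[0,2]^M$ such that

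$$\big(z_{f(e)}1_{\Gamma_e}(x)\big)_e\quad\text{is a unit flow for every }x\in\Omega. \tag{3}$$

A plan thus describes how to cut up the cube until any given variable is determined. The splits are shared by all variables, while the merges can be adapted to each one.

**Lemma 1.** *The sum nodes of an $\mathcal A$-circuit define distinct splits. There is a plan $z$ that equals $1$ on these splits and $0$ on all other splits, with $\sum_fz_f\le\frac72W$.*

The proof is in appendix A. A product of $n$ independent bits is an $\mathcal A$-circuit, so plans exist.

Let $\mathcal L$ be the set of linear functionals $\mu$ on $V$ such that, writing $\mu(A)=\mu(1_A)$,

$$\mu(\Omega)=1,\qquad 0\le\mu(C)\le\mu(A)\quad\text{for cells }C\subseteq A. \tag{4}$$

This polytope contains each evaluation functional $\delta_x$. For a split $f$ of $A$ into $C_0,C_1$, define the concave function

$$H_f(\mu)=-\sum_{b=0,1}\mu(C_b)\log\frac{\mu(C_b)}{\mu(A)}.$$

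The *flow bound* is

$$Z_{\rm flow}(\theta):=\min_{\text{plans }z}\ \max_{\mu\in\mathcal L}\ \Big\{\mu(\theta)+\sum_{\text{splits }f}z_fH_f(\mu)\Big\}. \tag{5}$$

By the minimax theorem the two operations can be exchanged. Hence $Z_{\rm flow}$ is a maximum of affine functions of $\theta$, and is convex. Although (3) ranges over all $x$, the plans form a polytope with a description of polynomial size, and (5) can be computed in polynomial time (appendix B).

### 2.3 Validity and rounding

To prove that (5) bounds $Z$, we work in a larger polytope, which will be needed again in section 3.2.

A *state* is a triple $w=(\mu,z,y)$. Here $\mu$ is any function on cells that satisfies (4), $z$ is a plan, and $y$ is a unit flow. Setting $y_f^*=z_f-\sum_{e:f(e)=f}y_e$, we require

$$y_e\le2\mu(\Gamma_e),\qquad 0\le y_f^*\le2\big(1-\mu(T_f)\big). \tag{6}$$

One may think of a random point and a random plan, possibly dependent, with $y$ the mean of the flow in (3). Define

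$$F(w)=-\sum_ey_e\log\frac{y_e}{\mu(T_{f(e)})}-\sum_fy_f^*\log\frac{y_f^*}{1-\mu(T_f)},$$

where terms of zero weight vanish. Each term is concave in $w$, and is continuous by (6). A state is *pinned to $x_j=a$* if $\mu(B)=0$ for every cell $B\subseteq\{x_j\ne a\}$.

**Lemma 2.** *Let $w^0,w^1$ be states pinned to $x_j=0$ and $x_j=1$ respectively, and let $r=(r_0,r_1)$ be a positive probability vector. Then $w=r_0w^0+r_1w^1$ satisfies*

$$F(w)\ge r_0F(w^0)+r_1F(w^1)+H(r).$$

*Proof.* For cells with $\mu(B)>0$ and arcs with $y_e>0$, define distributions on $\{0,1\}$ by

$$\pi_B(a)=\frac{r_a\mu^a(B)}{\mu(B)},\qquad \rho_e(a)=\frac{r_ay_e^a}{y_e}.$$

If $y^a_e>0$, then $\mu^a$ is positive at both endpoints of $e$, by (4) and (6). So every logarithm below that has positive weight is finite.

An arc $e:B\to B'$ contributes to $F(w)-\sum_ar_aF(w^a)$ the amount

$$y_eD(\rho_e\|\pi_B)=y_eD(\rho_e\|\pi_{B'})+\sum_ar_ay_e^a\big[\log\pi_{B'}(a)-\log\pi_B(a)\big].$$

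If $e$ is available to $j$, bound this from below by the last sum. Otherwise bound it by zero. The terms in $y^*$ contribute nonnegatively, by concavity. Collecting terms by cell gives

$$F(w)-\sum_ar_aF(w^a)\ \ge\ -\sum_ar_a\sum_{B:\,\mu^a(B)>0}\mathrm{out}^a_j(B)\,\log\pi_B(a),$$

where $\mathrm{out}_j^a(B)$ is the net outflow of $y^a$ from $B$ along arcs available to $j$.

Suppose $B$ fixes $j$ and $\mu^a(B)>0$. Then $B\subseteq\{x_j=a\}$, so $\mu^{1-a}(B)=0$ and $\log\pi_B(a)=0$. Among the cells that do not fix $j$, only $\Omega$ has nonzero outflow. Its outflow is $1$, and $\pi_\Omega=r$. The right-hand side is therefore $H(r)$. ∎

The lemma turns optimal values into a distribution. Let $\mathcal W$ be a compact convex set of states that contains, for each $x$, a state pinned to all the coordinates of $x$. Let $\Lambda$ be an affine function of the state. Define

$$U(a_1,\dots,a_j)=\max\{F(w)+\Lambda(w):\ w\in\mathcal W\text{ is pinned to }x_i=a_i\text{ for all }i\le j\}.$$

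Mix the maximizers for the two values of $a_j$, with weights $r_a\propto e^{U(a_1,\dots,a_{j-1},a)}$. The mixture is still pinned to $a_1,\dots,a_{j-1}$, so Lemma 2 gives

$$\sum_{a}e^{U(a_1,\dots,a_{j-1},a)}\le e^{U(a_1,\dots,a_{j-1})}.$$

Define $q$ by $q(x_j\mid x_1,\dots,x_{j-1})\propto e^{U(x_1,\dots,x_j)}$. Telescoping yields

$$\log q(x)\ge U(x)-U(\emptyset)\qquad\text{for every }x\in\Omega. \tag{7}$$

Now fix a plan $z$. For $\mu\in\mathcal L$, let $w(\mu,z)$ be the triple with $y_e=z_{f(e)}\mu(\Gamma_e)$. Applying $\mu$ to the identities (3) shows that $y$ is a unit flow. Also $y_f^*=z_f(1-\mu(T_f))$, so (6) holds and $w(\mu,z)$ is a state. Substitution gives

$$F(w(\mu,z))=R(z)+\sum_{\text{splits }f}z_fH_f(\mu),\qquad R(z):=-\sum_fz_f\log z_f. \tag{8}$$

Take $z$ optimal in (5), $\mathcal W=\{w(\mu,z):\mu\in\mathcal L\}$, and $\Lambda=\mu(\theta)-R(z)$. Then $U(\emptyset)=Z_{\rm flow}(\theta)$, and the choice $\mu=\delta_x$ shows that $U(x)\ge\theta(x)$. By (7),

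$$q(x)\ge\exp\big(\theta(x)-Z_{\rm flow}(\theta)\big). \tag{9}$$

Summing over $x$ proves that $Z(\theta)\le Z_{\rm flow}(\theta)$.

### 2.4 Quality analysis

Let $\theta$ be a circuit model. The weights of its circuit are positive, and (2) is the identity

$$\theta=Z(\theta)+\sum_{\text{sum edges }e}1_{\gamma(e)}\log\nu_e$$

in $V$. With the plan of Lemma 1, the objective in (5) becomes

$$Z(\theta)-\sum_{\text{sums }v}\ \sum_{e\text{ leaving }v}\mu(\gamma(e))\log\frac{\mu(\gamma(e))}{\mu(\gamma(v))\,\nu_e}.$$

Each inner sum is $\mu(\gamma(v))$ times a relative entropy, so it is nonnegative. Hence $Z_{\rm flow}(\theta)\le Z(\theta)$, and the bound is exact.

Now add $\sum_Ac_A1_A$ to a circuit model. Since $0\le\mu(A)\le1$, this raises $Z_{\rm flow}$ by at most $\sum_A\max(c_A,0)$. It lowers $Z$ by at most $\sum_A\max(-c_A,0)$. We have proved the following.

**Theorem 1 (Flow bound).** *For every dictionary, $Z_{\rm flow}$ is a convex upper bound on $Z$, computable in polynomial time. It equals $Z$ on every circuit model. More generally,*

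$$0\le Z_{\rm flow}(\theta)-Z(\theta)\le\inf\Big\{\sum_A|c_A|:\ \theta-\sum_Ac_A1_A\text{ is a circuit model}\Big\}.$$

*For every $\theta\in V$, one can construct in polynomial time a tractable distribution $q$ with $\log q(x)\ge\theta(x)-Z_{\rm flow}(\theta)-\epsilon$ for all $x$.*

## 3 The Pseudo Maximum-Likelihood Problem

### 3.1 Tractable formulation

Let $\Theta\subset V$ be a polytope given by linear inequalities. Replacing $Z$ by $Z_{\rm flow}$ in (1) gives a convex problem. Let $\hat\theta$ solve it, and let $q$ be the distribution in (9) for $\hat\theta$. Write $L(p)=\frac1N\sum_t\log p(x^t)$. For every circuit model $\theta\in\Theta$,

$$\min\{L(p_{\hat\theta}),L(q)\}\ \ge\ \frac1N\sum_t\hat\theta(x^t)-Z_{\rm flow}(\hat\theta)\ \ge\ \frac1N\sum_t\theta(x^t)-Z_{\rm flow}(\theta)=L(p_\theta).$$

**Theorem 2 (Likelihood).** *For any data, one can find in polynomial time a model $\hat\theta\in\Theta$ and a tractable distribution $q$, each with average log-likelihood at least $L(p_\theta)-\epsilon$ for every circuit model $\theta\in\Theta$.*

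This is consistent with the hardness of structure learning, because $\hat\theta$ need not be a circuit model. It does satisfy the constraints $\Theta$. For example, if $\Theta$ is a ball $\sum_{i,j}|Q_{ij}|\le\rho$ of Ising models, then the output is an Ising model in that ball, and only the empirical second moments are used.

### 3.2 Sequential version

A good fit to the sample does not by itself give good predictions. We therefore let the points arrive one at a time, with no statistical assumption. Before seeing $x^t$ we announce a distribution $q_t$, and we then pay $-\log q_t(x^t)$.

For a split $f$ with parts $C_0,C_1$, let $N_b$ count the earlier points that lie in $C_b$. Give the arc into $C_b$ the Krichevsky–Trofimov weight

$$\nu_e^t=\frac{N_b+1/2}{N_0+N_1+1}.$$

Give merge arcs the weight $\nu_e^t=1$. Define vectors indexed by labels,

$$\ell_f^t(x)=\sum_{e:f(e)=f}1_{\Gamma_e}(x)\log\nu^t_e,\qquad \lambda_f^t=-\log M+\sum_{s\le t}\ell_f^s(x^s),$$

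and the potential

$$\Psi(\lambda)=\max_{\text{plans }z}\ R(z)+\lambda^Tz.$$

Let $q_t$ be the distribution in (7), where now $\mathcal W$ is the set of *all* states and

$$\Lambda(w)=(\lambda^{t-1})^Tz+\sum_ey_e\log\nu_e^t.$$

The plan is thus re-optimized as the coordinates of $x^t$ are revealed.

We bound both terms in (7). For each label $f$, the numbers $\mu(T_f)\nu_e^t$ on its arcs, together with $1-\mu(T_f)$, add to one. The matching numbers $y_e$ and $y_f^*$ add to $z_f$. The log-sum inequality therefore gives

$$F(w)+\sum_ey_e\log\nu^t_e\le R(z),$$

so $U(\emptyset)\le\Psi(\lambda^{t-1})$. On the other hand, evaluating at the states $w(\delta_x,z)$ and using (8) gives $U(x)\ge\Psi(\lambda^{t-1}+\ell^t(x))$. Summing (7) over rounds,

$$\sum_{t\le N}\log q_t(x^t)\ge\Psi(\lambda^N)-\Psi(\lambda^0). \tag{10}$$

Since $-u\log(Mu)\le1/(eM)$ for $u\ge0$, we have $\Psi(\lambda^0)\le1/e$.

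Now take any $\mathcal A$-circuit, with distribution $p$, and its plan $z$ from Lemma 1. As $z_f\le2$,

$$\Psi(\lambda^N)\ge\sum_{\text{splits }f\text{ of the circuit}}\ \sum_{t\le N}\ell^t_f(x^t)-\tfrac72W\log(2M).$$

On any binary sequence of length at most $N$, the Krichevsky–Trofimov rule loses at most $\frac12\log N+\log2$ against every fixed coin [11]. Apply this at each sum node, to the points that fall in its context. By (2), the double sum is at least

$$\sum_{t\le N}\log p(x^t)-d\big(\tfrac12\log N+\log2\big).$$

We substitute in (10), use $2d\le W$, and allow a total numerical error below $1$ (appendix B).

**Theorem 3 (Regret).** *There is a deterministic algorithm, running in time polynomial in $m$ and $\log t$ in round $t$, whose predictions $q_t$ are tractable and satisfy*

$$\sum_{t\le N}\log\frac{p(x^t)}{q_t(x^t)}\ \le\ \frac d2\log N+4W\log(2M)+2 \tag{11}$$

*for every sequence, every $N$, and every $\mathcal A$-circuit $p$. Here $d$ and $W$ are the sizes of that circuit, and are not given to the algorithm.*

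The weights of a circuit are conditional probabilities, so they parametrize a regular family of dimension $d$. Regret $\frac d2\log N-O(1)$ is then unavoidable as $N\to\infty$, even if the circuit's graph is known [19]. So the leading term in (11) is optimal. The cost of not knowing the graph is independent of $N$ and logarithmic in the size of the dictionary.

If the points are drawn independently from an arbitrary distribution $p^*$, convexity of $D$ shows that $\bar q=\frac1N\sum_tq_t$ satisfies

$$\mathbf E\,D(p^*\|\bar q)\le D(p^*\|p)+\frac{\frac d2\log N+4W\log(2M)+2}{N}$$

for every $\mathcal A$-circuit $p$.

## 4 Links with the Hypertree and Cardinality Bounds

For $k\ge1$, let $\mathcal A_k$ consist of the subcubes that fix at most $k+1$ coordinates, together with the nonempty sets among

$$\{|x|\ge r\},\qquad E_{i,r}=\{x_i+\dots+x_n=r\},\qquad E_{i,r}\cap\{x_i=b\}.$$

It has $n^{O(k)}$ cells. Their pairwise intersections can be counted by dynamic programming over partial sums. The space $V$ contains every polynomial of degree at most $k+1$, hence every Ising model.

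### 4.1 Bounded treewidth

Let $p_\theta$ factorize over a graph with a rooted tree decomposition of width $k$. Place each variable at its topmost bag, and arrange the variables placed at the same bag in a chain. This gives a rooted forest on the variables in which every graph edge joins a vertex to an ancestor.

Let $S_i$ be the set of proper ancestors of $i$ that have a neighbor in the subtree of $i$. They all lie in the topmost bag of $i$, so $|S_i|\le k$. Moreover $S_c\subseteq S_i\cup\{i\}$ for each child $c$ of $i$, and the Markov property gives $p_\theta(x)=\prod_ip_\theta(x_i\mid x_{S_i})$.

We use the usual AND/OR construction [8]. Create a sum $(i,\sigma)$ for each $\sigma\in\{0,1\}^{S_i}$. Its $b$-th edge has weight $p_\theta(x_i=b\mid\sigma)$ and leads to a product. That product combines a private literal "$x_i=b$" with the sums $(c,(\sigma,b)|_{S_c})$, for the children $c$ of $i$. A top product joins the roots of the forest.

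The contexts are the subcubes $\{x_{S_i}=\sigma\}$ and $\{x_{S_i}=\sigma,\ x_i=b\}$, so this is an $\mathcal A_k$-circuit. If the forest has $h$ levels, then $d\le2^kn$ and $W=O(2^knh)$.

Circuits over subcubes form a much larger class than this, because their decomposition may change with the values of the variables. For instance, two bits may select among four unrelated tree models on the other variables. This is an $\mathcal A_3$-circuit, although the union of the four trees can be an expander.

### 4.2 Standard Ising models

Let $\theta(x)=h^Tx+g(|x|)$, for any vector $h$ and function $g$. This includes the standard models. Given $x_i+\dots+x_n$, the suffix $(x_i,\dots,x_n)$ is independent of the earlier coordinates.

Select $|x|$ by a chain of sums with contexts $\{|x|\ge r\}$, and enter the node $(1,|x|)$. The node $(i,r)$ chooses a feasible value $b$ of $x_i$, using a sum if there are two. It then passes to the product of a private literal "$x_i=b$" with, if $i<n$, the node $(i+1,r-b)$. The contexts are $E_{i,r}$ and $E_{i,r}\cap\{x_i=b\}$, so $\theta$ is a circuit model.

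The same cells can be added for every block in a given list of overlapping blocks of variables. The bound is then also exact for cardinality potentials on any disjoint selection of those blocks.

### 4.3 Summary of comparison results

Theorem 1, together with convexity, gives the following.

**Theorem 4 (Comparison).** *For the dictionary $\mathcal A_k$, the flow bound is computable in polynomial time with $m=n^{O(k)}$. It is exact on all models of treewidth at most $k$, and on all standard Ising models with arbitrary external fields. For an Ising model $Q$, its error is at most $\sum_{i,j}|Q_{ij}-Q'_{ij}|$ for every $Q'$ in either class.*

*Whenever $\theta=\sum_a\rho_a\theta^a$ is a convex combination of models from these classes,*

$$Z(\theta)\le Z_{\rm flow}(\theta)\le\sum_a\rho_aZ(\theta^a).$$

*In particular, $Z_{\rm flow}$ is at most the optimal hypertree-reweighted bound of width $k$.*

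One can also dominate the cardinality bound of [1]. That bound is $Z_{\rm card}(Q)=\log\sum_r\binom nre^{\psi_r(Q)}$, where $\psi_r(Q)$ maximizes $\mathbf{Tr}\,QX$ over a semidefinite relaxation $\mathcal X_r$ of $\{xx^T:|x|=r\}$. Add to $\mathcal L$ the convex constraint

$$\big(\mu(x_ix_j)\big)_{i,j}\in\sum_r\mu(E_{1,r})\,\mathcal X_r.$$

Every $\delta_x$ satisfies it, so the proofs of validity and exactness are unchanged. With $\theta'(x)=\psi_{|x|}(Q)$, we now have $\mu(x^TQx)\le\mu(\theta')$ for all feasible $\mu$. By section 4.2, the strengthened bound at $Q$ is at most $Z(\theta')=Z_{\rm card}(Q)$.

## 5 Limits of the Approach

Our running times depend on the size of the dictionary, and not only on the size of the circuit. For semidefinite formulations, some restriction of this kind is necessary. Call an Ising model *block-standard* if it is standard on some subset of the variables and zero elsewhere. Each such model has a circuit of size $O(n^2)$, but there are exponentially many subsets.

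**Proposition 5.** *Let $B\ge Z$ be a convex function of $Q$ whose epigraph is a linear image of an affine slice of the $s\times s$ positive semidefinite cone. If $B-Z$ is bounded on block-standard models, then $s\ge2^{n^c}$ for large $n$, where $c>0$ is an absolute constant.*

*Proof.* Lee, Raghavendra and Steurer [20, section 5] show that, for a suitable odd $r$, the matrix

$$P(S,x)=\Big(\sum_{i\in S}x_i-\frac r2\Big)^2-\frac14,\qquad |S|=r,\ x\in\Omega,$$

has positive semidefinite rank $2^{n^{\Omega(1)}}$. The block-standard matrix $Q_S=r\,\mathrm{diag}(\mathbf 1_S)-\mathbf 1_S\mathbf 1_S^T$ satisfies $x^TQ_Sx=b-P(S,x)$, with $b=(r^2-1)/4$.

Since $P\ge0$, there is a $K$ such that $(\tau Q_S,\tau b+K)$ lies in the epigraph of $B$ for all $S$ and all $\tau>0$. The inequalities $t\ge x^TQx$ are valid on the epigraph, and their slacks at these points form the matrix $\tau P+K$. By the factorization theorem for semidefinite lifts [21], this matrix has positive semidefinite rank at most $s+1$. Matrices of such rank form a closed set [21]. Divide by $\tau$ and let $\tau\to\infty$. ∎

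Three further limitations should be noted. The results concern deterministic circuits, and do not cover latent mixtures. The convex programs are polynomial but large, and we have not tested them numerically. Finally, we do not know whether $W$ in (11) can be replaced by the number of edges.

## A Proof of Lemma 1

We use the following grafting property. In a trace that contains a node $v$, the subtree at $v$ can be replaced by any other trace starting at $v$, and the result is again a trace.

**Distinct splits.** A sum $v$ splits $\gamma(v)$ into the contexts of its two edges. Suppose two sums $u\ne v$ define the same split. Take a trace that contains both, with $u$ not below $v$. Graft at $v$ a subtree that uses the other edge of $v$. The point changes part according to $v$, but not according to $u$. This is a contradiction.

**Construction.** Starting from $z=0$, add one unit to each of the following labels:

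1. the split of each sum $v$;
2. the merge $(\gamma(e),\gamma(v),I)$, for each sum $v$, each edge $e$ leaving $v$, and each maximal interval $I$ disjoint from the scope of $v$;
3. the merge $(\gamma(e),\gamma(v),\{j\})$, for each edge $e$ entering a node $v$ with $\gamma(e)\ne\gamma(v)$, and each $j$ in the scope of $v$.

**The flow condition.** Fix $x$ and $j$. The units that appear in (3) are exactly those created by edges in the trace of $x$. At a sum of the trace whose scope omits $j$, the split arc is cancelled by exactly one opposite arc of type 2 available to $j$.

The remaining arcs available to $j$ come from the path in the trace from the root to the leaf for $x_j$. Along this path, list the contexts of the nodes and edges in order. Each change of context is one split arc or one arc of type 3. These arcs form a walk from $\Omega$ to the context of the leaf, which fixes $j$. Hence (3) holds.

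**The bound $z\le2$.** No label is repeated within type 2, because the splits are distinct. Suppose two edges $e\ne e'$ produce the same label $(C,A,\{j\})$ of type 3. For $x\in C$, both lie on the path to the leaf for $x_j$. Say $e$ is the higher one, and let $v$ be its lower endpoint.

The trace of a point of $A\setminus C$ contains $v$ but not $e$. Graft into it, at $v$, the subtree from the trace of $x$. The resulting trace contains $e'$ but not $e$, which contradicts $\gamma(e)=\gamma(e')$. So each merge receives at most one unit of each type.

**Total weight.** A sum with scope size $s$ creates at most $2(s+1)$ units of type 2, and its two edges contribute $2s$ to $W$. The three types therefore total at most $d+(W+2d)+W\le\frac72W$. ∎

## B Computation

Let $G_{AB}=|A\cap B|$ be the Gram matrix of the indicators. It determines inclusion and disjointness of cells, and hence all the labels. Since half-cubes are cells, it also determines which variables each cell fixes. Moreover,

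$$\sum_Ac_A1_A=0\ \text{ on }\Omega\quad\Longleftrightarrow\quad Gc=0.$$

For each $j$ and $B$, the conservation law in (3) says that one combination of indicators, with coefficients affine in $z$, vanishes identically. So (3) amounts to at most $nm^2$ linear equations. Similarly, the numbers $\mu(A)$ define a linear functional on $V$ exactly when they form a vector orthogonal to $\ker G$. Thus the plans, the set $\mathcal L$, and the pinned states all form rational polytopes with descriptions of polynomial size.

Each optimization in sections 2 and 3 maximizes a bounded continuous concave function over such a polytope, or minimizes a convex one, possibly over $\Theta$. The objective is either explicit or the value of another such problem, with at most three levels of nesting. The ellipsoid method, run in the affine hull of the polytope, solves these problems to any prescribed accuracy in polynomial time [22].

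Finally, suppose each value $U$ is computed deterministically to within $\delta$. The resulting conditionals still define a normalized distribution, and (7) holds up to an error of $2n\delta$. In Theorem 1, take $\delta=\epsilon/(4n)$ and a plan within $\epsilon/2$ of optimal. Theorem 2 is handled in the same way. In round $t$ of Theorem 3, take $\delta=1/(4nt^2)$, so that the total error is at most $\sum_t1/(2t^2)<1$.
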